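# Adaptive Stereographic MCMC from a Cold Start, with or without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stereographic sampler is efficient only when its sphere fits the target, and the sphere has to be learned from a chain that is not yet efficient. We bound the cost of doing so. The targets are smooth, have roughly round level sets, and satisfy a tail bound and a weighted Cheeger inequality, all in an unknown affine frame. Let $\Lambda$ bound the constants in these assumptions, $\log d$, the logarithm of the error in the initial sphere, and the initial log-density deficit per coordinate. We show that the Stereographic Slice Sampler, adapted with trimmed empirical moments, samples the target with $d^2\Lambda^{O(1)}$ density evaluations. It needs no warm start, convexity or compact parameter set. For fixed constants, large $d$ and $\Lambda\le\exp(d^{1/3})$, we bound its subsequent autocorrelation time by a relative Fisher information. In the same regime, a variant that learns the sphere from the squared density keeps the cost $d^2\Lambda^{O(1)}$ on a class that includes non-elliptical targets with no mean. It then has bounded autocorrelation time on Student targets with any fixed number of degrees of freedom. On those targets, no algorithm using at most $d^2/5$ evaluations can guarantee an effective sample size of larger order than $d$.

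## 1. Introduction

Markov chain Monte Carlo (MCMC) approximates a target $\pi$ on $\mathbb R^d$ by the path of a Markov chain. Heavy tails, high dimension and poor scaling all slow such chains down. Yang, Łatuszyński and Roberts [21] address the first two by moving the problem to the sphere $\mathbb S^d$. For ideal targets, their samplers do not slow down as $d$ grows, which they call a blessing of dimensionality.

This depends on the centre and shape of the sphere. Bell, Łatuszyński and Roberts [3] learn both from the empirical moments of the chain. They prove laws of large numbers and a central limit theorem when the parameters stay in a compact set and the tails are no heavier than those of a Student law with about $d$ degrees of freedom. Their simulations suggest much more. Started far away with a badly wrong sphere, their algorithms find a Student target with two degrees of freedom in 200 dimensions, and the Stereographic Slice Sampler (SSS) is the fastest.

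The obstacle to a proof is circularity: moment estimates are accurate once the chain mixes, and the chain mixes once the estimates are accurate. With very heavy tails, the moments do not even exist. In this paper, under the assumptions of Section 3:

- we show that each epoch of about $d^2$ steps improves a poor sphere by a constant factor, whether or not the chain has mixed, and deduce a guarantee from a cold start (Theorem 3.2);
- we show that further epochs reduce the autocorrelation time to about $1+\mathcal I$, where $\mathcal I$ is a relative Fisher information (Theorem 3.3);
- we remove the need for moments by learning the sphere from $\pi^2$ and then moving along its parallels and meridians, which gives bounded autocorrelation time for Student targets with any fixed tail index (Theorem 3.5);
- we show that order $d^2$ density evaluations are necessary to reach this efficiency (Theorem 3.6).

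Here "about" hides powers of $\Lambda$. For polynomial tails, $\Lambda$ grows only logarithmically with the initial distance and the initial condition number.

The closest finite-time results for stereographic samplers are those of Milinanni, Farghly and Yang [16]. They assume a well-placed sphere and a warm start. They obtain $O(d^2\log d)$ steps for convex measures with tail index of order $d$, and $O(d\log d)$ under radial symmetry and a curvature condition. For a fixed tail index above one, their exponents exceed two. Other treatments of very heavy tails include [6, 7] and the adaptive sampler of [22]. Our moves along parallels and meridians are a form of Gibbsian polar slice sampling [19], for which dimension-independent gaps are studied in [23]. Affine adaptation of slice samplers is proposed in [20, 15], and [15] reports a passage from slow to fast mixing.

For learned preconditioners of strongly log-concave targets, Hird, Maire and Negrea [10] give costs polynomial in the initial condition number. Hofgard and Lindsey [11] obtain logarithmic dependence using gradients, a known mode and Gaussian cooling. They note that the usual multistage warm-up lacks such an analysis. Our warm-up is of that multistage kind.

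Section 2 defines the samplers, and Section 3 states the algorithms and results. Section 4 proves the first two theorems from three propositions and a moment lemma. The remaining proofs are in the appendices.

## 2. Stereographic MCMC

### 2.1. The Stereographic Projection

For a parameter $\gamma=(\mu,\Sigma)$ with $\Sigma$ positive definite, put
$$y=\Sigma^{-1/2}(x-\mu),\qquad r=(1+|y|^2)^{1/2},\qquad z=(2y/r^2,\;1-2/r^2)\in\mathbb S^d .$$
We identify $x$ with $z$. The target has surface density
$$p(z)=\pi(x)\det(\Sigma)^{1/2}(r^2/2)^d, \tag{2.1}$$
with $p=0$ at the North Pole. We write $\lambda$ for the smallest eigenvalue of $\Sigma$.

### 2.2. Markov Chains on the Sphere

Let $S$ be an open subset of the circle $\mathbb R/2\pi\mathbb Z$, and let $a\in S$. The *shrinkage procedure* [17, 8] proposes a uniform point of the circle. Each proposal outside $S$ cuts the circle. The next proposal is uniform on the *bracket*, the remaining arc that contains $a$. The output is the first proposal in $S$.

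The geodesic slice sampler [8] draws a level $t\sim U(0,p(z))$ and a uniform unit tangent vector $v$. It then applies shrinkage to $\{p>t\}$ on the great circle $z_\varphi=z\cos\varphi+v\sin\varphi$. With $p$ as in (2.1), this is the SSS, whose kernel we call $P_\gamma$.

For very heavy tails, write $y=e^su$ with $u\in\mathbb S^{d-1}$. The density of $(s,u)$ is $p^\circ(s,u)\propto e^{ds}\pi(x)$. The *polar kernel* $P^\circ_\gamma$ makes one of two moves, with equal probability:

- along a parallel, it applies the geodesic slice sampler to $p^\circ(s,\cdot)$;
- along a meridian, it draws a level under $p^\circ(s,u)$ and a uniformly placed interval of length $2\pi$ containing $s$, joins the ends of the interval, and applies shrinkage to the slice of $p^\circ(\cdot,u)$.

Write $\|\cdot\|_k$ for the $L^k(\pi)$ norm. We measure the efficiency of a kernel $P$ by the autocorrelation time
$$\tau(P)=\sup_{N,f}\ \frac{N\operatorname{Var}\big(N^{-1}\sum_{t=1}^Nf(X_t)\big)}{\|f-\pi f\|_4^2},$$
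where the chain is stationary and $f\in L^4(\pi)$ is not constant. For $|f|\le1$, the mean squared error after $N$ steps is thus at most $4\tau(P)/N$.

## 3. Adaptive Stereographic Algorithms

### 3.1. The Algorithms

The user supplies an integer $\Lambda$. Set $T=d^2\Lambda^{C_0}$, where $C_0$ is a sufficiently large absolute integer.

**Algorithm 1 (Adaptive SSS).** Start from $x_0$ and $\gamma_0=(\mu_0,\Sigma_0)$. Repeat the following epoch $8\Lambda$ times, continuing the same path.

1. Run $T$ steps of the SSS and discard them.
2. Continue, recording the points, until at least $T$ recorded points have log-density within $d$ of that of the current point. Keep exactly those points.
3. Set $\mu$ to their mean and $\Sigma$ to $d$ times their covariance. If that matrix is singular, leave $\gamma$ unchanged.

Call the last parameter $\widehat\gamma$. Run $T$ more steps with it, and call the last point $\widehat X$.

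Step 3 is the moment matching of [3]. Step 2 prevents points on very different scales from entering one estimate.

**Algorithm 2 (Adaptation without moments).** Run Algorithm 1 on the density $\pi^{(2)}\propto\pi^2$. Then run $P^\circ_{\widehat\gamma}$ from $\widehat X$, with target $\pi$, and discard the first $T$ steps.

Both algorithms are affine equivariant in law. We may therefore state the assumptions in any affine frame, which the algorithms need not know.

### 3.2. Finite-Time Results

Let $\pi\propto e^{-V}$, where $\inf V=0$ and $\nabla V$ is locally Lipschitz. Hessian bounds are meant almost everywhere. Put
$$\langle x\rangle=(1+|x|^2/d)^{1/2},\qquad h(x)=1+V(x)/d,\qquad \omega(x)=1+|x|/d .$$

**Assumption 3.1.** For some $L\ge2$:

(a) $|\nabla V|\le Lh\sqrt d/\langle x\rangle$ and $\|\nabla^2V\|_{\rm op}\le Lh/\langle x\rangle^2$;

(b) $(1+1/L)\log\langle x\rangle-L\le V(x)/d\le L\langle x\rangle^2$, and $V(x)\le V(x')+d$ implies $\langle x\rangle\le L\langle x'\rangle$;

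(c) $\int|g-\operatorname{med}g|\,d\pi\le L\int\omega|\nabla g|\,d\pi$ for all bounded, locally Lipschitz $g$.

Part (c) is a weighted Cheeger inequality of the kind studied in [5]. Throughout, we assume that $d\ge16$ and that, in the same frame,
$$\Lambda\ge\max\{\Lambda_0,\ L,\ \log d,\ V(x_0)/d\},\qquad |\mu_0|\le e^\Lambda,\qquad e^{-\Lambda}I_d\preceq\Sigma_0\preceq e^\Lambda I_d, \tag{3.1}$$
where $\Lambda_0$ is an absolute constant.

**Theorem 3.2 (Cold start).** *Assume 3.1(a), (b) and (3.1). With probability at least $1-e^{-\Lambda}$, Algorithm 1 uses at most $d^2\Lambda^{C_0+12}$ density evaluations and*
$$\lambda_{\min}(\widehat\Sigma)\ge\Lambda^{-33}\operatorname{tr}(\widehat\Sigma)/d .$$
*If 3.1(c) also holds, the law of $(\widehat X,\widehat\gamma)$ is within total variation distance $e^{-\Lambda}$ of $\pi\otimes\operatorname{Law}(\widehat\gamma)$.*

The first assertion uses no isoperimetry, so it also applies to targets on which the chain does not mix.

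For fixed $L$ and large $d$, the target has a mean $m$ and a covariance $\Gamma$. Put $\xi=x-m$ and
$$r_*^2=1+\xi^\top\Gamma^{-1}\xi/d,\qquad U_*=V-d\log r_*^2,\qquad \mathcal I=\mathbb E_\pi|\Gamma^{1/2}\nabla U_*|^2 .$$
This is the Fisher information of $\pi$ relative to the law that is uniform on the sphere with parameter $(m,d\Gamma)$. We will see that $\mathcal I\le C(L)d$, and that $\mathcal I\le C(L)$ if $\pi$ is elliptical.

**Theorem 3.3 (Efficiency after adaptation).** *Assume 3.1 and (3.1), with $d\ge d_0(L)$ and $\Lambda\le\exp(d^{1/3})$. With probability at least $1-1/\Lambda$,*
$$\tau(P_{\widehat\gamma})\le\Lambda^{C_1}(1+\mathcal I),$$
*where $C_1$ is absolute. If $\mathcal I\le\Lambda$, then on the same event*
$$\tau(P_{\widehat\gamma})\le C(L)(1+\mathcal I)\log^{C_1}(2+\mathcal I),$$
*and a stationary step uses at most $C(L)\log(2+\mathcal I)$ evaluations on average.*

For fixed $L$, Assumption 3.1 requires a tail index of order at least $d$. The next assumption does not. In it, $m$, $\Gamma$, $\xi$ and $\mathcal I$ refer to $\pi^{(2)}$.

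**Assumption 3.4.** The law $\pi^{(2)}$ satisfies Assumption 3.1. Moreover,
$$|\nabla V|\le L\sqrt d/\langle x\rangle,\qquad \|\nabla^2V\|_{\rm op}\le L/\langle x\rangle^2,\qquad \int e^{-V}\le L^d\int e^{-2V},$$
and, for some $\sigma\in[1,\sqrt d]$ and all bounded, locally Lipschitz $g$,
$$\int|g-\operatorname{med}g|\,d\pi\le L\int\big(\langle x\rangle|\nabla g|+|\xi\cdot\nabla g|/\sigma\big)\,d\pi . \tag{3.2}$$

Let $W$ be the component of $\Gamma^{1/2}\nabla V$ orthogonal to $\Gamma^{-1/2}\xi$. We call $\pi$ *nearly elliptical* if also $\mathcal I\le L$ and, for all unit vectors $e$,
$$\|\langle x\rangle W\|_{40}\le L,\qquad \|\xi\cdot\nabla V-d\|_{40}\le L\sigma,\qquad \|e\cdot\xi/\langle x\rangle\|_{40}\le L . \tag{3.3}$$

**Theorem 3.5 (Targets without moments).** *Assume 3.4, and (3.1) with $2V$ in place of $V$. Let $d\ge d_0(L)$ and $\Lambda\le\exp(d^{1/3})$. With probability at least $1-1/\Lambda$, the parameter learned by Algorithm 2 has the following properties.*

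*(i) $\|\pi^{(2)}(P^\circ_{\widehat\gamma})^T-\pi\|_{\rm TV}\le e^{-d}$. From any point, a step uses at most $C(L)\Lambda$ evaluations on average.*

*(ii) If $\pi$ is nearly elliptical, then $\tau(P^\circ_{\widehat\gamma})\le C(L)$, and a stationary step uses at most $C(L)\log(2\sigma)$ evaluations on average.*

By Theorem 3.2, up to an error $e^{-\Lambda}$, the polar chain does start from $\pi^{(2)}$ independently of $\widehat\gamma$. Part (i) is therefore a guarantee for the whole run from $(x_0,\gamma_0)$.

**Theorem 3.6 (Lower bound).** *Let $K\ge1$, $\nu\ge1/K$ and $d\ge d_0$. Consider the densities $\pi_S\propto(\nu+x^\top Sx)^{-(d+\nu)/2}$ with $I_d/2\preceq S\preceq3I_d/2$. Suppose that a randomised algorithm evaluates this unnormalised density at no more than $d^2/5$ adaptively chosen points. It then estimates the probabilities of the half-spaces $\{x_i\pm x_j\le1\}$, $i<j$. For some $S$, with probability at least $0.9$, its average squared error is at least $c(K)/d$.*

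The following examples show the range of the assumptions.

**Proposition 3.7 (Examples).** *Let $\mathsf n$ be a norm such that $\mathsf n^2/2$ has a Lipschitz gradient and a Hessian between $I_d$ and $KI_d$. Let $\pi\propto(1+\mathsf n(x)^2/d)^{-(d+\nu)/2}$.*

*(i) If $d/K\le\nu\le Kd$, Assumption 3.1 holds with $L=L(K)$. It also holds with $L=L(K)$ for every potential minimised at $0$ with $I_d\preceq\nabla^2V\preceq KI_d$.*

*(ii) If $1/K\le\nu\le Kd$, Assumption 3.1 holds with $L=C(K)d$. Assumption 3.4 holds with $L=L(K)$ and $\sigma^2=\min\{d,\max(1,\nu)\}$. If also $\mathsf n$ is the Euclidean norm and $d\ge d_0(K)$, then $\pi$ is nearly elliptical.*

Consider a Student target with two degrees of freedom, as in the experiment of [3]. Algorithm 1 samples it at a cost polynomial in $d$ and in the logarithms of the initial errors. Under the conditions of Theorem 3.5, Algorithm 2 reduces this to $d^2$ times a polylogarithm, and each further effective sample then costs $O(1)$ evaluations.

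## 4. Learning the Sphere before the Chain has Mixed

### 4.1. Progress in One Epoch

Put $J=\Lambda^5$, $\eta=e^{-2\Lambda}$ and $\Psi(x)=V(x)/d-\log\langle x\rangle$. Assumption 3.1(b) gives
$$\log\langle x\rangle\le L(\Psi(x)+L). \tag{4.1}$$
We choose $\Lambda_0$ after $C_0$, so that $JT\le e^{3\Lambda}$. Define the *quality* of a point and a parameter by
$$q(x,\gamma)=\min\Big\{\frac{d\lambda}{\operatorname{tr}\Sigma},\ \frac{\lambda}{d\langle x\rangle^2}\Big\}\le1 .$$
A pair is *admissible* if $\Psi(x)\le9\Lambda^3$, $q\ge e^{-6\Lambda}$ and $|\mu|+\operatorname{tr}\Sigma\le e^J$. It is *calibrated* if also $q\ge\Lambda^{-33}$ and $|\mu|\le L\sqrt d\langle x\rangle$.

**Proposition 4.1 (One epoch).** *Assume 3.1(a), (b). Run an epoch from an admissible pair $(x,\gamma)$, ending at $(x',\gamma')$. With probability at least $1-7\eta$, it has at most $(J+1)T$ steps, each step uses at most $CJ$ evaluations, and*
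$$q(x',\gamma')\ge\min\{3q(x,\gamma),\Lambda^{-33}\},\qquad \Psi(x')\le\Psi(x)^++\Lambda^2,$$
$$|\mu'|\le L\sqrt d\langle x'\rangle,\qquad \operatorname{tr}\Sigma'\le L^2d^2\langle x'\rangle^2 .$$

The reason is that a chain cannot spend much of its time in a thin slab, however slowly it mixes. Over an epoch this event is so unlikely that we can take a union bound over all slabs. That bounds the smallest eigenvalue of the empirical covariance from below, as in the small-ball method of [12].

**Proposition 4.2 (Burn-in).** *Assume 3.1. If $(x,\gamma)$ is calibrated, then $\|P_\gamma^T(x,\cdot)-\pi\|_{\rm TV}\le7\eta$.*

Both propositions are proved in Appendix B, with absolute constants.

### 4.2. The Cost of a Wrong Sphere

In this subsection Assumption 3.1 holds and $d\ge d_0(L)$. Constants may depend on $L$, but constants in exponents are absolute. The proofs are in Appendix C.

**Lemma 4.3 (Moments).** *We have $cI_d\preceq\Gamma\preceq CI_d$ and*
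$$\pi\big(\langle x\rangle>C\ \text{ or }\ |V-\operatorname{med}V|>d/2\big)\le e^{-c(L)\sqrt d}.$$
*For $2\le k\le8\sqrt d$, every matrix $M$ and every unit vector $e$,*
$$\|\langle x\rangle^2\|_k\le C,\quad \|M\xi\|_k\le Ck\|M\|_F,\quad \|e\cdot\nabla U_*\|_k\le Ck,\quad \|\nabla U_*\|_k\le C(\sqrt{\mathcal I}+k).$$
*Also $\mathcal I\le Cd$, and $\mathcal I\le C$ if $\pi$ is elliptical.*

Write $A=\Sigma/d$ and $\Delta(\gamma)=\|A-\Gamma\|_F+\sqrt d\,|\mu-m|$. For $b\ge1$, call $\gamma$ *$b$-regular* if $A\succeq I_d/b$, $\operatorname{tr}A\le bd$ and $|\mu|^2\le bd$.

**Proposition 4.4 (Autocorrelation).** *If $\gamma$ is $b$-regular and $40\le k\le\sqrt d$, then*
$$\tau(P_\gamma)\le C(bk)^C(1+\mathcal I+\Delta^2)^{k/(k-1)} .$$
*A stationary step uses at most $C\log(b(2+\mathcal I+\Delta))$ evaluations on average.*

An error $\Delta$ thus costs a factor of about $\Delta^2$ in autocorrelation, while $T$ steps give a new squared error of order $d^2\tau/T$. This is a contraction when $T\gg d^2$.

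### 4.3. Proving the Finite-Time Results

*Proof of Theorem 3.2.* By (3.1) and Assumption 3.1(b), $\Psi(x_0)\le\Lambda$ and $\log\langle x_0\rangle\le2\Lambda$, so the initial pair is admissible. Let $(x_j,\gamma_j)$ be the pair after $j$ epochs.

As long as the conclusions of Proposition 4.1 hold, $\Psi(x_j)\le\Lambda+j\Lambda^2\le9\Lambda^3$. Then (4.1) gives $\log\langle x_j\rangle\le11\Lambda^4$, so every pair is admissible. The pairs with $j\ge6\Lambda$ are calibrated.

We apply Proposition 4.1 once more to bound the cost of the last $T$ steps. The total number of evaluations is at most $C\Lambda J^2T\le\Lambda^{12}T$. Under 3.1(c), Proposition 4.2 applies to the last $T$ steps, conditionally on the past. The errors sum to at most $7\eta(8\Lambda+2)\le e^{-\Lambda}$. ∎

*Proof of Theorem 3.3.* Condition on a calibrated pair $(x_j,\gamma_j)$. By Proposition 4.2, the first $T$ recorded points of the next epoch can be coupled to a stationary chain, with error $7\eta$.

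By Lemma 4.3 and the upper bound on $\Lambda$, except with probability $\Lambda^{-3}$, all these points have $\langle x\rangle\le C$ and $|V-\operatorname{med}V|\le d/2$. The epoch then ends after exactly $T$ recorded points and keeps them all. With Proposition 4.1, this shows that $\gamma_{j+1}$ is $\Lambda^{33}$-regular, and that
$$\operatorname{tr}A_{j+1}\le Cd,\qquad |\mu_{j+1}-m|\le C\sqrt d,\qquad \Delta_{j+1}\le Cd .$$

Write $\xi_t=X_t-m$ for the recorded points. On this event,
$$\Delta_{j+1}^2\le C\Big\|\frac1T\sum_t\xi_t\xi_t^\top-\Gamma\Big\|_F^2+Cd\,\Big|\frac1T\sum_t\xi_t\Big|^2 .$$
The entries of $\xi$ and $\xi\xi^\top$ have bounded $L^4$ norms. For the stationary chain, the right side therefore has mean at most $Cd^2\tau(P_{\gamma_j})/T$.

For $j>6\Lambda$, Proposition 4.4 with $k=40+\lceil\log d\rceil$ gives
$$\tau(P_{\gamma_j})\le\Lambda^{C}(1+\mathcal I+\Delta_j^2). \tag{4.2}$$
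Constants depending on $L$ are absorbed here, since $\Lambda\ge\log d$. If $C_0$ is large, Markov's inequality now shows that, except with probability $\Lambda^{-3}$,
$$\Delta_{j+1}^2\le\Lambda^{-4}(1+\mathcal I+\Delta_j^2).$$
We iterate this $2\Lambda-1$ times. With probability at least $1-1/\Lambda$, the final parameter satisfies
$$A\succeq\Lambda^{-33}I_d,\qquad \operatorname{tr}A\le Cd,\qquad \Delta^2\le\Lambda^{-3}(1+\mathcal I). \tag{4.3}$$
The first claim follows from (4.2). If $\mathcal I\le\Lambda$, then $\Delta\le2/\Lambda$, so $\widehat\gamma$ is $C(L)$-regular. Proposition 4.4 with $k=40+\lceil\log(1+\mathcal I)\rceil$ gives the other claims. ∎

## 5. Discussion

Within the classes considered, a wrong sphere and a distant start in polynomial tails cost only logarithmic factors. Very heavy tails do not change the power of $d$, provided that the sphere is learned from $\pi^2$.

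Several limits should be kept in mind. The exponent $C_0$ is large, so the results describe scaling and do not prescribe practical epoch lengths. The user must supply $\Lambda$, and adaptation eventually stops. We count density evaluations, not arithmetic. For light tails, the condition $V(x_0)\le d\Lambda$ restricts the start to a distance polynomial in $\Lambda$ per coordinate. Our bounds on $\tau$ use fourth moments and are not spectral gap bounds. Finally, Theorem 3.6 concerns efficient estimation, and does not give the cost of a single sample.

We close with two questions.

- *Untrimmed estimates.* Does Theorem 3.2 hold if each epoch has a fixed length and keeps all its recorded points?
- *Gradients.* Can the Stereographic Bouncy Particle Sampler learn its sphere with nearly $d$ gradient evaluations? Theorem 3.6 does not exclude this.

## Appendix A. Tools for Slice Samplers

Write $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$ for the Dirichlet form of the kernel under discussion. Constants in this appendix are absolute.

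### A.1. Shrinkage

Part (i) below is known [9]. For other comparisons of slice samplers through Dirichlet forms, see [18].

**Lemma A.1.** *Let $H$ be the shrinkage kernel on $S$, and let $0<\theta\le1$.*

*(i) $H$ is self-adjoint and positive semidefinite on $L^2(S)$.*

*(ii) With $F(a)=\int(f(a)-f(a'))^2H(a,da')$,*
$$\frac1{2\theta}\iint_{a,a'\in S,\ |a-a'|<\theta}(f(a)-f(a'))^2\,da\,da'\le8\int_SF .$$

*(iii) If $S\supset(a-\theta,a+\theta)$, then $H(a,\cdot)$ has density at most $1/(2\theta)$. The number of proposals is dominated by one plus the time taken by a fair coin to give more than $\log_{4/3}(\pi/\theta)$ heads.*

*Proof.* Drive the procedure from all starting points with one sequence $U_1,U_2,\dots$ of independent uniform points, ignoring those outside the current bracket. After $n-1$ points, the brackets are the components of the circle with the points $U_i\notin S$ removed. Two points in the same bracket have had the same history. Let $\mathcal B_n$ be the set of brackets whose points have not yet stopped. Then
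$$\langle f,Hg\rangle=\frac1{2\pi}\sum_n\mathbb E\sum_{B\in\mathcal B_n}\int_{B\cap S}f\int_{B\cap S}g,$$
which proves (i).

Fix an arc $I$ of length $2\theta$. With probability $|S\cap I|/2\theta$, the first $U_i$ in $I$ belongs to $S$. In that case all points of $S\cap I$ have the same output. Hence
$$(f(a)-f(a'))^2\,|S\cap I|\le4\theta\,(F(a)+F(a'))\qquad(a,a'\in S\cap I),$$
and so $\iint_{(S\cap I)^2}(f(a)-f(a'))^2\le8\theta\int_{S\cap I}F$. Now integrate over the centre of $I$. Each point is covered by a set of centres of measure $2\theta$, and each pair at distance below $\theta$ by a set of measure at least $\theta$. This proves (ii).

In (iii), the procedure has stopped once some $U_i$ falls within $\theta$ of $a$. The density is thus at most $\sum_n(1-\theta/\pi)^{n-1}/2\pi=1/(2\theta)$. A proposal in the middle half of the bracket is either accepted or shrinks the bracket to at most $3/4$ of its length. The length never falls below $2\theta$. ∎

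### A.2. Close Coupling

Consider the geodesic slice sampler on $\mathbb S^n$, $n\ge2$. Suppose that its target density $p$ is positive and $C^1$ except possibly at one point. Let $Q_\theta(z,\cdot)$ be the law of $z_\varphi$ when $\varphi\sim U(-\theta,\theta)$, where $\theta\le1$. Put
$$R_\theta(z,dz')=\min\{1,p(z')/p(z)\}\,Q_\theta(z,dz'),\qquad G_\theta(z)^2=\int(f(z)-f(z'))^2R_\theta(z,dz').$$
The geodesic flow preserves the uniform law of $(z,v)$. We may therefore integrate Lemma A.1 over great circles and levels. It follows that the sampler is reversible and positive semidefinite, and that
$$\int G_\theta^2\,d\pi\le16\,\mathcal E(f). \tag{A.1}$$

Call $z$ *$\theta$-good* if $Q_\theta(z,\{p\ge p(z)/e\})\ge1/4$. The next lemma follows the close coupling method of [1].

**Lemma A.2.** *If $z$ and $\tilde z$ are $\theta$-good and at distance at most $c_0\theta/\sqrt n$, then $R_\theta(z,\cdot)\wedge R_\theta(\tilde z,\cdot)$ has mass at least $1/(8e)$. Consequently,*
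$$|f(z)-f(\tilde z)|\le5\,(G_\theta(z)+G_\theta(\tilde z)).$$

*Proof.* Write the distance as $\delta=t\theta/\sqrt n$, and let $w$ be the direction from $z$ to $\tilde z$. At distance $\varphi<\theta$, the density of $Q_\theta(z,\cdot)$ is proportional to $\sin^{1-n}\varphi$. By the spherical cosine rule, the distance $\tilde\varphi$ from $z_\varphi$ to $\tilde z$ satisfies
$$\sin^2\tilde\varphi\le\sin^2\varphi+\delta^2+2\delta|w\cdot v|\sin\varphi .$$
Except with probability $3\sqrt t$, we have $\sqrt t\,\theta<\varphi<\theta-\delta$ and $|w\cdot v|\le t^{-1/4}/\sqrt n$. Then $\tilde\varphi<\theta$ and $\sin^2\tilde\varphi/\sin^2\varphi\le1+8t^{1/4}/n$. The two proposals are therefore within total variation distance $3\sqrt t+4t^{1/4}$, which is at most $1/8$ if $c_0$ is small.

Suppose that $p(z)\ge p(\tilde z)$. The proposals share mass at least $1/8$ on $\{p\ge p(z)/e\}$, where both acceptance factors are at least $1/e$. The last claim is Minkowski's inequality for the common measure. ∎

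**Lemma A.3.** *Let $\delta_k=\|\nabla\log p\|_k/\sqrt n$, with $k\ge2$. The points that are not $\theta$-good have mass at most $(4k\theta\delta_k)^k$. A stationary step uses at most $C\log(2+\delta_2)$ evaluations on average.*

*Proof.* Put $\psi=p^{1/k}$. At a point that is not good, $\psi(z)-\psi(z_\varphi)\ge\psi(z)/(2k)$ with probability at least $3/4$. By Jensen's inequality and invariance of the flow, such points have mass at most
$$\tfrac43(2k\theta)^k\int\mathbb E_v|v\cdot\nabla\psi|^k\,dz=\tfrac43(2\theta)^k\int\mathbb E_v|v\cdot\nabla\log p|^k\,d\pi .$$
Now use $\mathbb E_v|v\cdot g|^k\le(k/n)^{k/2}|g|^k$.

The slice fails to contain $\{z_\varphi:|\varphi|<\theta\}$ with stationary probability at most $2\theta\int\mathbb E_v|v\cdot\nabla p|\,dz\le2\theta\delta_2$. The second claim follows from Lemma A.1(iii). ∎

### A.3. Convergence and Occupation Times

Let $P$ be $\pi$-reversible and positive semidefinite. Suppose that
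$$\int|g-\operatorname{med}g|\,d\pi\le L\int N_x(\nabla g)\,d\pi$$
for a continuous family of norms $N_x$. Let $\varrho$ be the length metric of the dual norms. The following is a version of the conductance argument of [14].

**Lemma A.4.** *Let $\mathcal G$ be a set, and let $\kappa\le1\le a$. Suppose that every bounded $f$ admits $G\ge0$ with $\int G^2d\pi\le a\mathcal E(f)$ and*
$$|f(x)-f(x')|\le G(x)+G(x')\qquad\text{whenever }x,x'\in\mathcal G,\ \varrho(x,x')<\kappa .$$
*Put $B=8aL/\kappa$ and $\beta=2L\pi(\mathcal G^c)/\kappa$. Then, for centred $f\in L^4(\pi)$,*
$$\|P^nf\|_2^2\le\big(e^{-n/(2B^2)}+C\sqrt\beta\big)\|f\|_4^2 .$$
*If for each $\varepsilon\in(0,1]$ the hypothesis holds with $B\le B_0\varepsilon^{-2}$ and $\beta\le K_0\varepsilon^{32}$, where $K_0\ge1$, then $\tau(P)\le CK_0B_0^2$.*

*Proof.* Take $f=1_S$. The sets $S_1=S\cap\mathcal G\cap\{G<1/2\}$ and $S_2=S^c\cap\mathcal G\cap\{G<1/2\}$ are at distance at least $\kappa$. The rest of the space has mass at most $\pi(\mathcal G^c)+4a\mathcal E(1_S)$. Applying the Cheeger inequality to $\min\{1,\varrho(\cdot,S_1)/\kappa\}$ gives
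$$\min\{\pi(S),\pi(S^c)\}\le B\,\mathcal E(1_S)+\beta .$$
Now let $g$ be the positive or negative part of $f-\operatorname{med}f$, for $f\in L^4(\pi)$. Integrating over the level sets of $g^2$ and using Cauchy–Schwarz,
$$\|g\|_2^2\le B\sqrt{2\mathcal E(g)}\,\|g\|_2+\int_0^\infty\min\{\beta,\|g\|_4^4/t^2\}\,dt .$$
The last integral is $2\sqrt\beta\|g\|_4^2$. Adding the two parts gives
$$\operatorname{Var}f\le2B^2\mathcal E(f)+C\sqrt\beta\|f\|_4^2 .$$
Positivity gives $\|Pf\|_2^2\le\|f\|_2^2-\mathcal E(f)$, and $P$ contracts $L^4$. Iterating proves the first claim.

Positivity also bounds the numerator in the definition of $\tau$ by $4\sum_{n\ge0}\|P^nf\|_2^2$. For $n\ge B_0^2$, take $\varepsilon=(B_0^2/n)^{1/8}$ and sum. ∎

The last tool is a standard Feynman–Kac estimate; compare [13].

**Lemma A.5.** *Suppose that $\int_Ef^2d\pi\le\varepsilon\|f\|_2^2+t\,\mathcal E(f)$ for all $f\in L^2(\pi)$, where $\varepsilon\le1\le t$. A stationary chain visits $E$ at least $n$ times in $N$ steps with probability at most $2\exp(-(n-2\varepsilon N)/(2t))$.*

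*Proof.* Let $D$ be multiplication by $\exp(1_E/(4t))$. The hypothesis gives $P\preceq(1+\varepsilon/t)I-1_E/t\preceq(1+\varepsilon/t)D^{-2}$. Hence $0\preceq DPD\preceq(1+\varepsilon/t)I$, and
$$\mathbb E\exp\Big(\frac1{2t}\sum_{i=1}^N1_E(X_i)\Big)=\langle D1,(DPD)^{N-1}D1\rangle\le2e^{\varepsilon N/t}.$$
Markov's inequality completes the proof. ∎

## Appendix B. Proof of Propositions 4.1 and 4.2

Fix an admissible pair $(\bar x,\gamma)$ with quality $q$, and put $\vartheta=\Lambda^{-7}$. Constants are absolute, and $\Lambda\ge\Lambda_0$ is large.

### B.1. The Local Step Size

Assumption 3.1(a) gives $|\nabla\log h|\le L/(\sqrt d\langle x\rangle)$. Also, $\langle x\rangle$ is $d^{-1/2}$-Lipschitz. Hence, if $h(x)\le2J$ and $|x'-x|\le11\vartheta\langle x\rangle$, then
$$\begin{gathered}\langle x'\rangle\ge\langle x\rangle/2,\qquad h(x')\le2h(x),\\ V(x')-V(x)\le\min\Big\{\nabla V(x)\cdot(x'-x)+\frac12,\ \frac{\sqrt d\,|x'-x|}{10\vartheta\langle x\rangle}\Big\}.\end{gathered} \tag{B.1}$$
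Define
$$\theta(x)=\vartheta\min\Big\{\frac1{r\sqrt d},\ \frac{\langle x\rangle}{r^2}\sqrt{\frac d{\operatorname{tr}\Sigma}}\Big\}.$$

**Lemma B.1.** *If $h(x)\le2J$, then $z$ is $\theta$-good for every $\theta\le\theta(x)$. Moreover, $p(z_\varphi)\ge e^{-t}p(z)$ whenever $0<t\le1$ and $|\varphi|\le t\theta(x)/d$.*

*Proof.* A uniform unit vector $w\in\mathbb R^d$ gives the uniform tangent vector
$$v=\big(w-2y(y\cdot w)/r^2,\ 2(y\cdot w)/r^2\big).$$
Put $D=\cos\varphi+\tfrac12r^2(1-\cos\varphi)-(y\cdot w)\sin\varphi$. Direct substitution gives
$$x_\varphi-x=\frac{r^2\sin\varphi}{2D}\,\Sigma^{1/2}\big(w-y\tan(\varphi/2)\big),\qquad \frac{p(z_\varphi)}{p(z)}=e^{V(x)-V(x_\varphi)}D^{-d}.$$
By symmetry we may take $0<\varphi<\theta$. Let $g$ be a unit vector in the direction of $\Sigma^{1/2}\nabla V(x)$. With probability at least $1/2-\vartheta-0.02\ge1/4$,
$$w\cdot g\le-\vartheta/\sqrt d,\qquad |y\cdot w|\le10r/\sqrt d,\qquad |\Sigma^{1/2}w|^2\le100\operatorname{tr}\Sigma/d .$$
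Since $|y|\tan(\varphi/2)\le\vartheta/\sqrt d$, on this event
$$\nabla V(x)\cdot(x_\varphi-x)\le0,\qquad |D-1|\le11\vartheta/d,\qquad |x_\varphi-x|\le11\vartheta\langle x\rangle .$$
By (B.1), the density ratio is at least $1/e$.

If $|\varphi|\le t\theta(x)/d$, then for every $w$ we have $|D-1|\le2t\vartheta/d^{3/2}$ and $|x_\varphi-x|\le2t\vartheta\langle x\rangle/\sqrt d$. The second claim again follows from (B.1). ∎

**Lemma B.2.** *Every $f\in L^2(\pi)$ admits $G$ with $\int G^2d\pi\le CJ\mathcal E(f)$ such that $|f(x)-f(x')|\le G(x)+G(x')$ whenever $h(x)\le J$ and*
$$|y-y'|\le2c_1\vartheta\min\{r/d,\ \langle x\rangle/\sqrt{\operatorname{tr}\Sigma}\}. \tag{B.2}$$

*Proof.* Take $c_1=c_0/256$. Between $y$ and $y'$, the function $r$ changes by a factor of at most two. By (B.1), $h(x')\le2J$ and $\theta(x')\ge\theta(x)/8$. The spherical distance between the points is at most $16c_1\theta(x)/\sqrt d$. Lemmas A.2 and B.1 thus apply with the power of two $\theta\in(\theta(x)/16,\theta(x)/8]$.

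By admissibility and Assumption 3.1(b), $\theta(x)\ge e^{-8J}$ on $\{h\le J\}$, so only $CJ$ powers of two occur. Take $G^2=25\sum_\theta G_\theta^2$ and use (A.1). ∎

### B.2. Starting from a Point

**Lemma B.3.** *There is $M\le\exp(d\Psi(\bar x)+Cd\Lambda)$ such that $P_\gamma(\bar x,\cdot)$ is the sum of a measure bounded by $M\pi$ and a measure of mass at most $6\eta$. Also,*
$$\pi(\Psi\ge s)\le s\,e^{-d(s-C\Lambda)}\qquad(s\ge1). \tag{B.3}$$

*Proof.* Let $Z=\int e^{-V}$, and let $v_d$ be the volume of the ball of radius $\sqrt d$. For $a>0$, we have $\int\langle x\rangle^{-d-a}dx\le(1+d/a)v_d$. Assumption 3.1(b) therefore gives
$$e^{-2Ld}v_d\le Z\le e^{Ld}(1+L)v_d .$$
By (4.1),
$$Z\pi(\Psi\ge s)\le e^{1-ds}\int e^{-\Psi/s}\langle x\rangle^{-d}dx\le e^{1+L-ds}(1+dLs)v_d,$$
which proves (B.3).

Put $\theta_0=\eta\theta(\bar x)/d$. Except with probability $2\eta$, the level lies between $\eta p(\bar z)$ and $e^{-\eta}p(\bar z)$. By Lemmas B.1 and A.1(iii), the accepted angle then has density at most $1/(2\theta_0)$. Discard also the event $|\sin\varphi|<\eta\theta_0$, which has probability at most $4\eta$.

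By polar coordinates on the sphere, what remains has surface density at most $|\mathbb S^{d-1}|^{-1}(\eta\theta_0)^{-d}$. It is supported on $\{p\ge\eta p(\bar z)\}$. We may thus take $M^{-1}=\eta p(\bar z)|\mathbb S^{d-1}|(\eta\theta_0)^d$.

At $\bar x$ we have $r^2\theta(\bar x)\sqrt\lambda\ge\vartheta\langle\bar x\rangle\sqrt q$, so (2.1) gives
$$p(\bar z)\theta(\bar x)^d\ge Z^{-1}e^{-d\Psi(\bar x)}(\vartheta\sqrt q/2)^d .$$
Since $v_d/|\mathbb S^{d-1}|=d^{d/2-1}$, the bound on $M$ follows. ∎

### B.3. Thin Slabs

Put $\varepsilon=\Lambda^{-6}$ and $\zeta=\Lambda^{-14}$. For $\Omega\ge1$, define
$$\mathcal S_\Omega=\{h\le J/2,\ \langle x\rangle\ge\Omega\},\qquad w_\Omega=\Omega\min\{10\Lambda^2\sqrt q,\ \zeta\}.$$

**Lemma B.4.** *For a unit vector $u$ and $t\in\mathbb R$, let $E=\mathcal S_\Omega\cap\{|u\cdot x-t|\le w_\Omega\}$. Then*
$$\int_Ef^2d\pi\le C\varepsilon\|f\|_2^2+d\Lambda^{58}\mathcal E(f).$$

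We prove this by moving mass out of the slab along lines. Steps may be too short near $\mu$, so lines that pass near $\mu$ are treated separately.

*Proof.* **Step 1: an inequality along lines.** Let $b$ be a unit vector, and put $e=\Sigma^{1/2}b$. Let $\rho$ and $s$ be positive functions that are constant on lines parallel to $e$, with $\rho\le r$. Suppose that a set $F\subset\mathcal S_\Omega$ contains at most $k$ points of each progression $\{x+js(x)e:j\in\mathbb Z\}$, where $k\ge1$. Put $n=\lceil k/\varepsilon\rceil$, and suppose that on $F$,
$$s\le c_1\vartheta\min\{\rho/d,\ \Omega/\sqrt{\operatorname{tr}\Sigma}\},\qquad ns|e|\le\vartheta\Omega . \tag{B.4}$$
We claim that
$$\int_Ff^2d\pi\le C\varepsilon\|f\|_2^2+CJk^2\varepsilon^{-1}\mathcal E(f). \tag{B.5}$$

For $x\in F$, choose the sign so that $\pm e\cdot\nabla V(x)\le0$, and put $x_j=x\pm jse$ for $0\le j\le n$. By (B.1), $\pi(x)\le2\pi(x_j)$ and $h(x_j)\le J$, and consecutive points satisfy (B.2). Lemma B.2 and Cauchy–Schwarz give
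$$f(x)^2\le\frac2n\sum_{j=1}^nf(x_j)^2+Cn\sum_{j=0}^nG(x_j)^2 .$$
Each map $x\mapsto x\pm js(x)e$ preserves Lebesgue measure. Each point is reached from $F$ by at most $2k$ of these maps. Multiplying by $\pi(x)$ and integrating proves (B.5).

**Step 2: outside a tube.** Choose an orthonormal basis $b_1,\dots,b_d$ such that $\Sigma^{1/2}b_1$ is parallel to $u$. Write
$$e_i=\Sigma^{1/2}b_i,\qquad y_i=y\cdot b_i,\qquad \rho_1^2=1+\sum_{i\ge2}y_i^2,\qquad R=\frac{\zeta d\Omega}{\sqrt{\operatorname{tr}\Sigma}} .$$
Apply Step 1 to $F=E\cap\{\rho_1>R\}$ in the direction $e_1$, with $\rho=\rho_1$ and
$$a=c_1\vartheta\zeta\Omega\sqrt{q/d},\qquad s=a/|e_1|,\qquad k=1+2w_\Omega/a\le C\Lambda^{23}\sqrt d .$$
Since $|e_1|\ge\sqrt\lambda$, we have $s\le c_1\vartheta R/d$. Also $ns|e_1|\le6\zeta\Omega/\varepsilon\le\vartheta\Omega$. Thus (B.4) holds, and the coefficient of $\mathcal E(f)$ in (B.5) is at most $Cd\Lambda^{57}$.

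**Step 3: inside the tube.** Let $I$ be the set of $i\ge2$ with $|e_i|^2\le4\operatorname{tr}\Sigma/d$. For $i\in I$, put $\rho_i^2=\rho_1^2-y_i^2$ and
$$F_i=\mathcal S_\Omega\cap\{\rho_i\le R,\ |y_i|\le3\rho_i/\sqrt d\}.$$
At most $d/4$ indices $i\ge2$ lie outside $I$. At any point, at most $d/4$ of them have $y_i^2>4\rho_1^2/d$. Hence every point of $\mathcal S_\Omega\cap\{\rho_1\le R\}$ belongs to at least $d/4$ of the sets $F_i$.

Apply Step 1 to $F_i$ in the direction $e_i$, with $\rho=\rho_i$, $s=c_1\vartheta\rho_i/d$ and $k=7\sqrt d/(c_1\vartheta)$. On $F_i$ we have $ns|e_i|\le28\zeta\Omega/\varepsilon\le\vartheta\Omega$, so (B.4) holds. Finally, add the inequalities (B.5) using $1_E\le1_F+(4/d)\sum_{i\in I}1_{F_i}$. ∎

### B.4. Gathering the Estimates

*Proof of Proposition 4.1.* Run $P_\gamma$ from $\bar x$ for $N=(J+1)T$ steps. By Lemma B.3, an event for $(X_1,\dots,X_N)$ has probability at most $6\eta$ plus $M$ times its stationary probability. We apply this to the union of two events.

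The first is that $\Psi$ exceeds $\Psi(\bar x)^++\Lambda^2$ at some step. By (B.3), $M$ times its stationary probability is at most $e^{-d\Lambda^2/2}$. Outside this event, (4.1) shows that every point visited has $h\le12\Lambda^4$ and $|x|\le e^J$.

For the second, take $e^{-3J}$-nets of the unit vectors $u$ and of $t\in[-e^J,e^J]$, and let $\Omega$ range over the powers of two in $[1,e^J]$. This gives at most $e^{CdJ}$ sets $E$ as in Lemma B.4. The second event is that one of them is visited at least $T/2$ times. Since $C\varepsilon N\le T/8$, Lemma A.5 bounds $M$ times its stationary probability by
$$2Me^{CdJ}\exp\big(-T/(8d\Lambda^{58})\big)\le e^{-dJ}.$$

Suppose that neither event occurs. The values of $V$ along the path lie in at most $J$ intervals of length $d$, so the epoch ends by time $N$. By Assumption 3.1(b), each kept point $X$ has $\langle x'\rangle/L\le\langle X\rangle\le L\langle x'\rangle$. This proves the bounds on $\mu'$ and $\operatorname{tr}\Sigma'$.

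Let $\Omega$ be the largest power of two not exceeding $\max\{1,\langle x'\rangle/L\}$. All kept points belong to $\mathcal S_\Omega$. For any unit vector $u$, those with $|u\cdot(X-\mu')|\le w_\Omega/2$ lie in a single set of the net, so they are fewer than half of the kept points. Hence $\lambda'\ge dw_\Omega^2/8$, and
$$q(x',\gamma')\ge\frac{w_\Omega^2}{8L^2\langle x'\rangle^2}\ge\frac{\min\{100\Lambda^4q,\ \Lambda^{-28}\}}{32L^4}\ge\min\{3q,\Lambda^{-33}\}.$$

It remains to count evaluations. Consider a step from a point with $h\le J$. By Lemma B.1, except with probability $e^{-J}$, the slice contains an arc of radius $e^{-10J}$ around that point. By Lemma A.1(iii), the step uses at most $CJ$ evaluations except with probability $2e^{-J}$. A union bound over the $N$ steps keeps the total error below $7\eta$. ∎

*Proof of Proposition 4.2.* Let $(\bar x,\gamma)$ be calibrated. We have $2r\ge1+|x-\mu|/\sqrt{\operatorname{tr}\Sigma}$. Thus $\sqrt\lambda$ times the right side of (B.2) is at least
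$$c\vartheta\sqrt{q/d}\,\min\{\langle\bar x\rangle+|x-\mu|/d,\ \langle x\rangle\}\ \ge\ c\vartheta\sqrt{q/d}\ \omega(x)/L\ \ge\ 2\kappa\omega(x),$$
where $\kappa=\Lambda^{-25}/\sqrt d$.

Let $\varrho$ be the length metric of $|dx|/\omega$. As $\omega$ is $d^{-1}$-Lipschitz, $\varrho(x,x')<\kappa$ implies $|x-x'|\le2\kappa\omega(x)$. By Lemma B.2, Lemma A.4 applies with $\mathcal G=\{h\le J\}$ and $B\le\Lambda^{32}\sqrt d$. By (4.1), $\Psi\ge\Lambda^4/2$ outside $\mathcal G$, so (B.3) gives $\beta\le e^{-d\Lambda^4/4}$.

Let $f\le M\le e^{10d\Lambda^3}$ be the density supplied by Lemma B.3. For large $C_0$, we obtain
$$\|P_\gamma^{T-1}f-\pi f\|_2\le CMe^{-d\Lambda^4/16}\le\eta .$$
The discarded mass contributes at most $6\eta$. ∎

## Appendix C. Proof of Lemma 4.3 and Proposition 4.4

Constants may now depend on $L$, as in Section 4.2.

*Proof of Lemma 4.3.* Assumption 3.1(b) and the bound $Z\ge e^{-2Ld}v_d$ give
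$$\pi(|x|>t\sqrt d)\le Le^{3Ld}t^{-d/L}.$$
So $\langle x\rangle$ has bounded $L^k$ norms for $k\le d/(2L)$, and $\pi(\langle x\rangle>C)\le e^{-d}$.

Apply Assumption 3.1(c) to the signed $k$th power of a truncation of $g-\operatorname{med}g$. Hölder's inequality yields
$$\|g-\operatorname{med}g\|_k\le Lk\|\omega\nabla g\|_k . \tag{C.1}$$
Assumptions 3.1(a), (b) give $\|\nabla^2V\|_{\rm op}\le C$ and $|\nabla V|\le C\sqrt d\langle x\rangle$. Taking $g=V$ and $k=c\sqrt d$ in (C.1) proves the concentration of $V$.

The functions $e\cdot\xi$ and $e\cdot\nabla V$ are centred and Lipschitz, so their $L^k$ norms are at most $Ck$. Integration by parts gives $\mathbb E(e\cdot\xi)(e\cdot\nabla V)=1$, which yields the lower bound on $\Gamma$. Minkowski's inequality gives the bound on $M\xi$.

The field $\nabla U_*=\nabla V-2\Gamma^{-1}\xi/r_*^2$ is $C$-Lipschitz. This formula gives the bound on $e\cdot\nabla U_*$, and hence $\mathcal I\le Cd$. The bound on $\|\nabla U_*\|_k$ is (C.1) with $g=|\nabla U_*|$.

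Finally, if $\pi$ is elliptical, then $U_*=\phi(t)$, where $t=|\Gamma^{-1/2}\xi|$ and $\phi'$ is $C$-Lipschitz. By (C.1) and $\mathbb Et^2=d$, we have $\|t-\sqrt d\|_2\le C$. Integration by parts gives
$$|\mathbb E\,t\phi'(t)|=d\,\Big|\mathbb E\frac{d-t^2}{d+t^2}\Big|\le C\sqrt d .$$
Thus $|\phi'(\sqrt d)|\le C$, and $\mathcal I=\mathbb E\phi'(t)^2\le C$. ∎

*Proof of Proposition 4.4.* Put $U=V-d\log r^2$. The spherical gradient satisfies $|\nabla\log p|=\tfrac12\sqrt d\,r^2|A^{1/2}\nabla U|$. Expanding gives
$$\tfrac12r^2A^{1/2}\nabla U=\tfrac12r^2A^{1/2}\nabla U_*+\frac{r^2-r_*^2}{r_*^2}A^{1/2}\Gamma^{-1}\xi+A^{-1/2}\big((A-\Gamma)\Gamma^{-1}\xi+\mu-m\big).$$
We bound the three terms using Lemma 4.3. Write $\lesssim$ for an inequality up to a factor $C(bk)^C$.

For the first term, $r^2\lesssim\langle x\rangle^2$. The eigenvalues of $A-\Gamma$ that exceed one sum to at most $\Delta^2$. Separating their eigendirections gives $\|A^{1/2}\nabla U_*\|_{2k}\lesssim1+\sqrt{\mathcal I}+\Delta$.

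For the second term, $\|A^{1/2}\Gamma^{-1}\xi\|_{2k}\lesssim\sqrt d$ and $\|A^{-1}-\Gamma^{-1}\|_F\lesssim\Delta$. Moreover,
$$d(r^2-r_*^2)=\xi^\top(A^{-1}-\Gamma^{-1})\xi-2(\mu-m)^\top A^{-1}\xi+|A^{-1/2}(\mu-m)|^2 .$$
By Cauchy–Schwarz, the right side has $L^{2k}$ norm $\lesssim\sqrt d\,\Delta$. So the second term has $L^k$ norm $\lesssim\Delta$. The same holds for the third term. In the notation of Lemma A.3,
$$\delta_k\lesssim1+\sqrt{\mathcal I}+\Delta .$$
Taking $k=40$ proves the bound on evaluations.

Regularity gives $\omega\le3\sqrt b\,r^2$ and $|dz|\le2\sqrt{b/d}\,|dx|/r^2$. Spherical distance is therefore at most $6b\varrho/\sqrt d$, where $\varrho$ is the length metric of $|dx|/\omega$. By Lemma A.2 and (A.1), Lemma A.4 applies to the $\theta$-good points with $\kappa=c_0\theta/(6b)$ and $a=400$.

Take $\theta=\varepsilon\theta_1$, where $\varepsilon\in(0,1]$ and $\theta_1=(4k(1+\delta_k))^{-k/(k-1)}$. Then $B\le Cb/(\varepsilon\theta_1)$, and Lemma A.3 gives $\beta\le Cb\varepsilon^{k-1}$. Hence $\tau(P_\gamma)\le Cb^3\theta_1^{-2}$, which is the claim. ∎

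## Appendix D. Proof of Theorem 3.5

Constants may depend on $L$. Apply Section 4.3 to $\pi^{(2)}$, and fix a parameter satisfying (4.3). Since $\mathcal I\le Cd$, it has
$$A\succeq I_d/b,\qquad \operatorname{tr}A\le Cd,\qquad |\mu-m|\le1,$$
with $b=\Lambda^{33}$. In particular, $|x-\mu|\le C\sqrt d\langle x\rangle$ and $e^s\le C\sqrt b\langle x\rangle$. From now on, norms and Dirichlet forms refer to $\pi$ and $P^\circ_\gamma$. By Lemma A.1, this kernel is reversible and positive semidefinite.

### D.1. Coupling Two Moves

Fix $\theta\le1$ and put $\ell=\theta/\sigma$. Consider two Metropolis proposals in succession: first $s'\sim U(s-\ell,s+\ell)$, and then $u'\sim Q_\theta(u,\cdot)$. Let $R$ be the subprobability kernel in which both are accepted, and put $G(x)^2=\int(f(x)-f(x'))^2R(x,dx')$.

Two values of $s$ at distance below $\ell$ lie in the same random interval with probability at least $1/2$. Lemma A.1(ii) thus controls the first move, and (A.1) controls the second. The accepted first move sends $\pi$ to a measure bounded by $\pi$. The triangle inequality gives
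$$\int G^2d\pi\le C\mathcal E(f).$$

For $x=(s,u)$, let $\mathcal J(x)$ be the set of $s'\in(s-\ell,s+\ell)$ such that $p^\circ(s',u)\ge p^\circ(s,u)/e$ and $u$ is $\theta$-good for $p^\circ(s',\cdot)$. Call $x$ and $\tilde x$ *close* if $|s-\tilde s|\le\ell/10$ and the distance from $u$ to $\tilde u$ is at most $c_0\theta/\sqrt d$.

For close points, we first couple $s'$ on $\mathcal J(x)\cap\mathcal J(\tilde x)$ and then apply Lemma A.2. This gives
$$|\mathcal J(x)\cap\mathcal J(\tilde x)|\ge\ell/2\quad\Longrightarrow\quad|f(x)-f(\tilde x)|\le C(G(x)+G(\tilde x)). \tag{D.1}$$

### D.2. Comparing the Metrics

For $\rho\le1$, put $\mathcal G_\rho=\{e^s\ge\rho\langle x\rangle\}$. We claim that
$$\pi(\mathcal G_\rho^c)\le C^d\rho^{d/2}. \tag{D.2}$$
The $\lceil d/2\rceil$ smallest eigenvalues of $A$ are at most $C$. On $\mathcal G_\rho^c$, the projection of $x-\mu$ onto their eigenvectors therefore has length at most $C\rho\sqrt d\langle x\rangle$.

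Divide $\mathbb R^d$ into the ball of radius $\sqrt d$ and the surrounding dyadic shells. Within each piece, $\mathcal G_\rho^c$ is contained in a product of two balls, whose volume is at most $C^d\rho^{d/2}$ times that of the piece. On each piece $V$ oscillates by at most $Cd$. This proves (D.2).

Let $\varrho$ be the metric associated with (3.2). A path of unit speed has velocity $\langle x\rangle w+t\xi/\sigma$, with $|w|,|t|\le1$. This equals $t(x-\mu)/\sigma$ plus a vector of length at most $2\langle x\rangle$. Along the path,
$$|\dot u|\le2\sqrt{b/d}\,\langle x\rangle e^{-s},\qquad |\dot s|\le1/\sigma+2\sqrt{b/d}\,\langle x\rangle e^{-s},$$
and $\log\langle x\rangle$ changes at rate at most $C$.

Put $\kappa=c\theta\rho/\sqrt b$. A path starting in $\mathcal G_\rho$ keeps $\langle x\rangle e^{-s}\le2/\rho$ up to time $\kappa$. Since $\sigma\le\sqrt d$, we obtain
$$x\in\mathcal G_\rho,\ \varrho(x,\tilde x)<\kappa\quad\Longrightarrow\quad x,\tilde x\text{ are close, and }|x-\tilde x|\le C\theta\sqrt d\langle x\rangle . \tag{D.3}$$

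### D.3. Burn-in

Take $\theta=c/\sqrt{bd}$. On a parallel,
$$x_\varphi-x=e^s\Sigma^{1/2}v\sin\varphi-(1-\cos\varphi)(x-\mu).$$
With probability at least $1/4$, the first term has nonpositive inner product with $\nabla V(x)$ and length at most $C\theta\sqrt{bd}\langle x\rangle$. The second term has length at most $C\theta^2\sqrt d\langle x\rangle$, and contributes at most $C\theta^2d$ to that inner product. For small $c$, Taylor's formula shows that every point is $\theta$-good on its parallel.

On a meridian, $\partial_s\log p^\circ=d-(x-\mu)\cdot\nabla V$. As a function of $x$, this has gradient at most $C\sqrt d/\langle x\rangle$. Take $x$ and $\tilde x$ as in (D.3). On their two radial proposal intervals, $\partial_s\log p^\circ$ varies by at most $C\theta d$.

Move both points in the direction given by the sign of this derivative at $x$. Over a distance $\ell$, neither log-density falls by more than $C\theta^2d\le1$. Hence the hypothesis of (D.1) holds.

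Lemma A.4 now applies on $\mathcal G_\rho$, with $B\le Cb\sqrt d/\rho$ and $\beta\le BC^d\rho^{d/2}$. By Assumption 3.4, $\pi^{(2)}\le L^d\pi$. Therefore
$$\|\pi^{(2)}(P^\circ_\gamma)^T-\pi\|_{\rm TV}^2\le L^{2d}\big(e^{-T/(2B^2)}+C\sqrt\beta\big).$$
Choose $\rho$ to be a small constant depending on $L$. For large $C_0$ and $d\ge d_0(L)$, the right side is at most $e^{-2d}$.

The derivative of $\log p^\circ$ along either move is everywhere at most $C\sqrt b\,d^{3/2}$. The distance from $s$ to the nearer end of its interval is uniform. By Lemma A.1(iii), a step uses at most $C\log(bd)\le C\Lambda$ evaluations on average. This proves (i).

### D.4. Nearly Elliptical Targets

Now (4.3) gives $\Delta\le1/\Lambda$. Thus we may take $b=C$, and we have $\|A\|_{\rm op}\le C$ and $|\mu-m|\le d^{-1/2}$. By (3.3) and the bound on $\nabla V$,
$$\|\partial_s\log p^\circ\|_{40}\le C\sigma .$$

Write $\nabla V=\Gamma^{-1/2}W+a\Gamma^{-1}\xi$, where the scalar $a$ satisfies $|a||\xi|\le C\sqrt d/\langle x\rangle$. Subtracting a radial vector does not change the tangential part of $A^{1/2}\nabla V$. We have
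$$A^{1/2}\nabla V-aA^{-1/2}(x-\mu)=A^{1/2}\Gamma^{-1/2}W+aA^{-1/2}\big((A-\Gamma)\Gamma^{-1}\xi+\mu-m\big).$$
The length of $\nabla_u\log p^\circ$ is at most $C|x-\mu|$ times the length of this vector. If $|\xi|\ge1$, it follows that
$$|\nabla_u\log p^\circ|/\sqrt d\le C\big(\langle x\rangle|W|+|(A-\Gamma)\Gamma^{-1}\xi|/\langle x\rangle+1\big).$$
If $|\xi|<1$, the left side is at most $C|x-\mu||\nabla V|/\sqrt d\le C$. By (3.3) and Minkowski's inequality, its $L^{40}$ norm is at most $C$.

Apply Lemma A.3 on each parallel, and apply its proof to translations of $s$. In stationarity, a uniform $s'\in(s-\ell,s+\ell)$ reduces the density by more than a factor $e$ with probability at most $(C\theta)^{40}$. On the complementary event, the law of $(s',u)$ is bounded by $e\pi$. Hence
$$\pi\{|\mathcal J(x)|<3\ell/2\}\le(C\theta)^{40}.$$
Two close points outside this set satisfy the hypothesis of (D.1).

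For $\varepsilon\in(0,1]$, take $\theta=\rho=c\varepsilon$. By (D.2) and (D.3), Lemma A.4 applies with $B\le C\varepsilon^{-2}$ and $\beta\le C\varepsilon^{32}$. Thus $\tau(P^\circ_\gamma)\le C$. The two gradient bounds give the mean number of evaluations exactly as in Lemma A.3. ∎

## Appendix E. The Lower Bound and the Examples

*Proof of Theorem 3.6.* Let $H$ be a symmetric Gaussian matrix with density proportional to $e^{-\|H\|_F^2/4}$, and put $S=I_d+H/(10\sqrt d)$. With probability tending to one, $\|H\|_{\rm op}\le5\sqrt d$, so $S$ lies in the stated class.

An evaluation at $x$ reveals only the linear functional $x^\top Sx$. Condition on the algorithm's randomness and on the successive answers. The component of $H$ orthogonal to the queried matrices $xx^\top$ is still an isotropic Gaussian, in dimension at least $d^2/4$. Every estimator $\widehat S$ therefore satisfies
$$\mathbb P\big(\|\widehat S-S\|_F^2\le d/400\big)\le\mathbb P\big(\chi^2_{\lceil d^2/4\rceil}\le d^2/8\big)\to0 .$$

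Choose $\widehat S$ in the class by a least-squares fit to the estimated probabilities. Let $E$ be the algorithm's total squared error. The probabilities under $S$ and $\widehat S$ then differ by at most $4E$ in total square.

For $u=e_i\pm e_j$, we have $\pi_S(u\cdot x\le1)=F_\nu((u^\top S^{-1}u)^{-1/2})$, where $F_\nu$ is the Student distribution function. Here $u^\top S^{-1}u\in[4/3,4]$, and $F_\nu'\ge c(K)$ on $[0,1]$. With $M=S^{-1}-\widehat S^{-1}$, it follows that
$$E\ge c\sum_{i<j}\big(2(M_{ii}+M_{jj})^2+8M_{ij}^2\big)\ge c\|M\|_F^2\ge c'\|S-\widehat S\|_F^2 .$$
Divide by $d(d-1)$. Averaging over $S$ gives a single matrix with the stated property. ∎

*Proof of Proposition 3.7.* We use two known Cheeger inequalities. If $Y$ has a potential with Hessian at least $I_d$, then $\mathbb E|g(Y)-\mathbb Eg(Y)|\le C\mathbb E|\nabla g(Y)|$ [2]. For a real variable with a log-concave density, the same inequality holds with $C$ times its standard deviation as the constant [4].

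For a strongly convex potential, the first inequality gives Assumption 3.1(c). Parts (a) and (b) follow from $|x|^2/2\le V\le K|x|^2/2$ and $|\nabla V|\le K|x|$.

Now let $V=\tfrac12(d+\nu)\log(1+\mathsf n^2/d)$ with $1/K\le\nu\le Kd$. Constants may depend on $K$. Differentiation gives the derivative bounds in Assumption 3.4, and hence 3.1(a). Also,
$$(d+\nu)\log\langle x\rangle\le V\le(d+\nu)\log(\sqrt K\langle x\rangle).$$
This gives Assumption 3.1(b) with $L=C(1+d/\nu)$. It also gives $\int e^{-V}\le(1+d/\nu)v_d\le C^d\int e^{-2V}$.

We can write $X=RY$, where $R^2=d/\chi^2_\nu$ and $Y$ is independent with density proportional to $e^{-\mathsf n^2/2}$. The variable $\log R$ has a log-concave density and variance at most $\nu^{-1}+\nu^{-2}\le C/\sigma^2$. Moreover,
$$\mathbb E(R^2\mid X)=\frac{d+\mathsf n(X)^2}{d+\nu-2}\le C\langle X\rangle^2 .$$
Applying the two Cheeger inequalities in turn gives
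$$\mathbb E|g(X)-\pi g|\le C\,\mathbb E\big(\langle X\rangle|\nabla g|+|X\cdot\nabla g|/\sigma\big). \tag{E.1}$$
By symmetry $m=0$, so this is (3.2). It also implies Assumption 3.1(c) with $L=Cd$.

Suppose next that $\nu\ge d/K$. The right side of (E.1) is then at most $C\int\langle x\rangle|\nabla g|\,d\pi$. Also, $x\cdot\nabla V-d\ge d/(2K)$ for $|x|\ge R_0:=2\sqrt{Kd}$.

Let $g\ge0$ be bounded, with median zero. Let $\psi$ increase linearly from $0$ to $1$ between the radii $R_0$ and $2R_0$. Let $\chi$ decrease linearly from $1$ to $0$ between $2R_0$ and $3R_0$. Apply (E.1) to $g\chi$, and integrate by parts with the vector field $x\psi$. This gives
$$\int g\chi\,d\pi\le C\int|\nabla g|\,d\pi+\frac C{\sqrt d}\int g\,d\pi,\qquad \frac d{2K}\int g\psi\,d\pi\le\int|x||\nabla g|\,d\pi+2\int g\,d\pi .$$
Since $\chi+\psi\ge1$, for large $d$ we obtain $\int g\,d\pi\le C\int\omega|\nabla g|\,d\pi$. For bounded $d$, the constant $Cd$ above suffices. Splitting a general function at its median proves Assumption 3.1(c), and hence (i).

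Squaring the density replaces $\nu$ by $d+2\nu$. Part (i) therefore applies to $\pi^{(2)}$, which completes the verification of Assumption 3.4.

Finally, let $\mathsf n$ be the Euclidean norm. Then $W=0$, and $\mathcal I\le C$ by Lemma 4.3. The last bound in (3.3) follows from rotational symmetry. For the middle bound, with independent chi-squared variables,
$$X\cdot\nabla V(X)-d=\frac{\nu(\chi_d^2-d)-d(\chi_\nu^2-\nu)}{\chi_d^2+\chi_\nu^2}.$$
For large $d$, its $L^{40}$ norm is at most $C(1+\sqrt\nu)\le C\sigma$. ∎
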